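\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Local Minimizers of Meta-Learnt Nonlocal Operator Regression:\\ Sharp Error Bounds at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the guarantees for MetaNOR, which learns $M$ kernel features in $\real^d$ from $H$ materials by nonconvex least squares and transfers them to a new material. The existing theory needs $N\gtrsim M^4(d+H)$ samples, up to logarithms, and gives squared feature error $M^2(d+H)/N$. We show that $N\gtrsim M(d+H)+H\log H$ samples, the optimal order, rule out spurious bounded local minimizers under any sub-Gaussian design. For Gaussian designs, all bounded local minimizers then give the same kernels and attain the minimax error $Md/N$. The wave prediction error is smaller than the kernel bound alone would imply. A counterexample shows that boundedness cannot be dropped.
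\end{abstract}

\section{Introduction}

A \textit{nonlocal surrogate} replaces the many interfaces of a metamaterial by one integral operator, whose kernel can be fitted to wave data \cite{you}. Because such data are expensive, Zhang, You and Yu \cite{zyy} proposed MetaNOR. It extracts $M$ kernel features from $N$ measurements on $H$ known microstructures. For a new microstructure it then fits $M$ coefficients, instead of $d$ kernel values, to $N_{test}$ measurements.

The features come from a nonconvex objective, so a guarantee should cover local minimizers. The main theorem of \cite{zyy} asserts that if $N\gtrsim \mathrm{polylog}(N,d,H)(\kappa M)^4\max\{H,d\}$, where $\kappa=O(1)$ is the condition number of the tasks, then every local minimizer has squared kernel error
\begin{equation}\label{eq:old}
\tilde O\Big(\Delta x\Big[\frac{M^2\max\{H,d\}}{N}+\frac{M}{N_{test}}\Big]\Big),
\end{equation}
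with $\Delta x$ the grid size. The same term enters its bound for the predicted wave. The proof rests on Tripuraneni, Jin and Jordan \cite[Theorem 2]{tjj}, who treat local minimizers inside a bounded set.

The statistical limit has since been determined. Specially designed spectral estimators attain it \cite{niu,cai}. A gradient method has near-optimal average error when each task has at least $d$ samples \cite{ding}. These results do not describe the local minimizers of the objective, and to our knowledge the $M^4$ condition of \cite{tjj} has remained the best one for them. We therefore ask: \textit{are the local minimizers used by MetaNOR already statistically optimal when the number of measurements is proportional to the number of unknowns?}

\medskip
\noindent\textbf{Main Contributions}: we leave the algorithm unchanged and prove the following, in the normalization of \cite{zyy}.
\begin{enumerate}
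\item For sub-Gaussian designs, the sample size condition drops to $N\gtrsim M(d+H)+H\log H$. Without noise, every bounded local minimizer then recovers all training kernels exactly. No method can do so with a smaller order of samples.
\item The training term in \eqref{eq:old} drops to $M(d+H)/N$ whenever that term is, up to logarithms, below one. For Gaussian designs it drops to the minimax order $Md/N$ in the whole range of item 1, and the learnt kernels are unique.
\item For Gaussian designs, the training term in the wave prediction error drops further, to $M/N+(Md/N)^2$ at fixed confidence.
\item The restriction to bounded minimizers, present in \cite{tjj} but omitted in \cite{zyy}, is necessary. Without it, \eqref{eq:old} is false.
\end{enumerate}

\section{Nonlocal Operator Regression and MetaNOR}

We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\nF{\cdot}$ and $\nm{\cdot}_*$ for the Frobenius and nuclear norms, and $\sigma_M(\cdot)$ for the $M$-th singular value. The columns of a matrix $Z$ are $z_t$. Projectors are orthogonal, and $P^\perp=I-P$. Superscripts $+$ and $\circ$ mark true and learnt quantities. Unless stated otherwise, $C$ is a universal constant that may change between lines.

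\subsection{Nonlocal Models and Kernel Learning}

The surrogate for a one-dimensional bar with loading $g$ is
\[
\ddot u-\mathcal L_\gamma[u]=g,\qquad \mathcal L_\gamma[u](x)=\int_{|y-x|\le\delta}\gamma(|y-x|)(u(y)-u(x))\,dy .
\]
Put $d=\lfloor\delta/\Delta x\rfloor$ and identify $\gamma$ with $w=(\gamma(\alpha\Delta x))_{\alpha=1}^d$, so that $\nm{\gamma}^2_{l^2([0,\delta])}=\Delta x\nm w^2$. The Riemann sum for $\mathcal L_\gamma[u](x_i)$ is $s^Tw$, where
\begin{equation}\label{eq:s}
[s]_\alpha=\Delta x\,\big(u(x_{i+\alpha})+u(x_{i-\alpha})-2u(x_i)\big).
\end{equation}
Kernel learning is thus a linear regression. The training data are modeled as
\[
y_j=s_j^TB\Cb_{t(j)}+\epsilon_j,\qquad j=1,\dots,N,
\]
where $t(j)\in\{1,\dots,H\}$ labels the task and $B\in\real^{d\times M}$ has orthonormal columns, $M<d$. The test data follow the same model with kernel $w^+=B\Cb_{test}$. We set $W^+=B[\Cb_1,\dots,\Cb_H]$.

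\subsection{Meta-Train and Meta-Test}

The meta-train stage searches for a local minimizer, over $U\in\real^{H\times M}$ and $V\in\real^{d\times M}$, of
\begin{equation}\label{eq:f}
f(U,V)=\frac HN\sum_{j=1}^N\big(y_j-s_j^Tw_{t(j)}\big)^2+\frac14\nF{U^TU-V^TV}^2,\qquad W=VU^T .
\end{equation}
Let $B^\circ$ be an orthonormal basis of an $M$-dimensional space containing the columns of $V$. The feature error is $\sin\theta(B^\circ,B)=\nm{B^\circ B^{\circ T}-BB^T}$. The meta-test stage computes the least-squares fit $w^\circ$ to the test data in the range of $B^\circ$. We denote the kernels of $w^+$ and $w^\circ$ by $\gamma^+$ and $\gamma^\circ$.

\section{Proposed Error Analysis}

\subsection{Feature Error Bounds}

\begin{asp}[Design and Noise]\label{a:design}
The training labels $t(j)$ are uniform on $\{1,\dots,H\}$. In the training and test sets, the $s_j$ are identically distributed with $\Ex ss^T=I_d$ and $\Ex e^{v^Ts}\le e^{\nm v^2/2}$ for all $v$. The $\epsilon_j$ are identically distributed with $\Ex e^{a\epsilon}\le e^{\sigma^2a^2/2}$ for all $a$. All these variables are independent.
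\end{asp}

We call the design \emph{Gaussian} if $s\sim N(0,I_d)$. The noise need not be Gaussian.

\begin{asp}[Task Diversity and Scale]\label{a:task}
We have $\nu:=\sigma_M(W^+)^2/H>0$. The number $R$ satisfies $R\ge5(\sigma+\max_t\nm{\Cb_t})$ and $R\ge\nm{\Cb_{test}}$.
\end{asp}

Call $(U,V)$ \emph{admissible} if $\nabla f(U,V)=0$, $\nabla^2f(U,V)\succeq0$, and each column of $W=VU^T$ has norm at most $R$. This includes every local minimizer whose fitted kernels are bounded by $R$. Define
\[
\eta^2=\frac{R^2(d+H)}{N\nu}+\frac{H\log(d+H)}{N}.
\]

\begin{thm}\label{thm:train}
There are universal constants $c,C>0$ such that, under Assumptions \ref{a:design} and \ref{a:task} with $\eta\le c$, the following hold with probability at least $1-Cd^{-10}$.
\begin{enumerate}
\item[(i)] Every admissible point satisfies
\[
\frac1H\nF{W-W^+}^2\le C\frac{\sigma^2M(d+H)}{N},\qquad
\sin^2\theta(B^\circ,B)\le C\frac{\sigma^2(d+H)}{N\nu}(1+M\eta^2).
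\]
\item[(ii)] If the design is Gaussian, or if $\sigma^2M(d+H)\le cN\nu$, then an admissible local minimizer exists. Moreover, all admissible points have the same product $W$, and it has rank $M$.
\item[(iii)] If the design is Gaussian, every admissible point satisfies
\[
\sin^2\theta(B^\circ,B)\le C\frac{\sigma^2d}{N\nu}.
\]
\end{enumerate}
\end{thm}

No bound on $\kappa=\sigma_1(W^+)^2/\sigma_M(W^+)^2$ is assumed. In the setting of \cite{tjj}, where $\sigma=1$ and $\nm{\Cb_t}=\Theta(1)$, the constraint set of that paper forces $\max_t\nm{w_t}^2=O(\kappa)$, and $1/\nu=O(\kappa M)$. Theorem \ref{thm:train} therefore covers all the minimizers considered there once $N\gtrsim\kappa^2M(d+H)+H\log(d+H)$.

\subsection{Prediction Error Bounds}

Fix a high-fidelity solution $\hat u$ for the new material on a time interval $[0,T]$, independently of the data. Take interior nodes $x_1,\dots,x_L$ and put $|\Omega|=L\Delta x$. Let $\bar u^k$ solve the learnt model, with central differences of step $\Delta t$ and the Riemann sum above. Write $e_i^k=\hat u(x_i,k\Delta t)-\bar u^k(x_i)$. The learnt stiffness matrix is the symmetric $L\times L$ matrix given by
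\[
(K^\circ e)_i=-\Delta x\sum_{\alpha=1}^dw^\circ_\alpha(e_{i+\alpha}+e_{i-\alpha}-2e_i),\qquad e_i=0\ \text{ for } i\notin\{1,\dots,L\}.
\]
Kernels may change sign, so $K^\circ$ may be indefinite. We set $\zeta=\max\{0,-\lambda_{\min}(K^\circ)\}$ and use the nonnegative energy
\[
\mathcal E^k=\Delta x\Big(\Big\|\frac{e^k-e^{k-1}}{\Delta t}\Big\|^2+2(e^k)^T|K^\circ|e^k\Big),\qquad |K^\circ|=\big((K^\circ)^2\big)^{1/2}.
\]
It dominates $\Delta x$ times the energy of \cite{zyy}, which has $K^\circ$ in place of $|K^\circ|$.

\begin{asp}[Stability and Consistency]\label{a:num}
We have $\Delta t^2\nm{K^\circ}\le2$. The scheme uses the values of $\hat u$ in the boundary layer and at $k=0,1$. The function $\hat u$ is bounded, and it satisfies the scheme with the true kernel $w^+$ up to a residual of size at most $E_h$ at each node and step.
\end{asp}

For smooth $\hat u$, a Lipschitz kernel and modeling error $E$, one has $E_h=O(E+\Delta t^2+\Delta x)$, as in \cite{zyy}. We now state the improved form of the main theorem of that paper.

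\begin{thm}\label{thm:main}
Let Assumptions \ref{a:design} and \ref{a:task} hold with $R=O(1)$ and $\nu=\Omega(1/M)$. Let $\ell\ge1$, and suppose that
\[
N\gtrsim M(d+H)+H\log H,\qquad N_{test}\gtrsim M+\ell,
\]
with sufficiently large constants. Define
\[
\varepsilon=\varepsilon'=\frac{M(d+H)}{N}\Big(1+\frac{M^2(d+H)+MH\log H}{N}\Big).
\]
If the design is Gaussian, one may instead take $\varepsilon=\varepsilon'=Md/N$. If in addition $d\ge2M$, one may take
\[
\varepsilon'=\frac{\ell M}{N}+\Big(\frac{Md}{N}\Big)^2 .
\]
For any admissible point chosen from the training data, with probability at least $1-Cd^{-10}-Ce^{-\ell}$,
\begin{equation}\label{eq:ker}
\nm{\gamma^+-\gamma^\circ}^2_{l^2([0,\delta])}\lesssim\Delta x\Big[\varepsilon+\frac{M+\ell}{N_{test}}\Big],
\end{equation}
and, whenever Assumption \ref{a:num} holds,
\begin{equation}\label{eq:pred}
\max_{1\le k\le T/\Delta t}\mathcal E^k\lesssim|\Omega|\,T^2e^{2\sqrt\zeta T}\Big(E_h^2+\Delta x\Big[\varepsilon'+\frac{M+\ell}{N_{test}}\Big]\Big).
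\end{equation}
The implied constants depend only on upper bounds for $R$, $1/(M\nu)$, $\delta$ and $\sup|\hat u|$.
\end{thm}

Both theorems are proved in Appendix \ref{app:proof}. When $N/H<d$, the measurements have no restricted isometry property. We show that they still nearly preserve the error $W^+-W$ and one rotated copy of it, and we use this copy as a direction of negative curvature. Parts (ii) and (iii) follow by raising the noise level in small steps and comparing with problems that omit one task or one direction of the design.

\begin{remark}
The sample size is of optimal order for exact recovery. Rank-$M$ matrices have $M(d+H-M)$ degrees of freedom, and order $H\log H$ uniform draws are needed to see every task. For unit noise, Theorem \ref{thm:train}(iii) matches the minimax lower bound $d/(N\nu)$ of \cite{niu}. For non-Gaussian designs we do not know whether the factor $1+M\eta^2$ can be removed.
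\end{remark}

\begin{remark}
For a stable learnt model, $\zeta=0$ and \eqref{eq:pred} grows like $T^2$, whereas the proof in \cite{zyy} gives $e^T$. If the true stiffness matrix is positive semidefinite, a row-sum bound gives $\zeta\le4\sqrt\delta\,\nm{\gamma^+-\gamma^\circ}_{l^2([0,\delta])}$, which is controlled by \eqref{eq:ker}.
\end{remark}

\subsection{Necessity of the Bound on the Minimizer}

The next example meets the statistical hypotheses of \cite{zyy}, with $\kappa=1$.

\begin{prop}\label{prop:counter}
Let $M=1$, $H=d$, $N=d^2$ and $\Cb_t=\Cb_{test}=1$, and let the noise be uniform on $\{\pm1\}$. For each $d\ge2$ there is a design satisfying Assumption \ref{a:design} such that, with probability tending to one as $d\to\infty$, the objective \eqref{eq:f} has a local minimizer with $\sin^2\theta(B^\circ,B)\ge1/2$.
\end{prop}

The squared kernel error of this minimizer is at least $\Delta x/2$, while \eqref{eq:old} with $N_{test}=d$ is $\tilde O(\Delta x/d)$. The construction is in Appendix \ref{app:counter}.

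\section{Conclusion}

The MetaNOR objective has no spurious bounded local minimizer once the sample size reaches the order needed to identify the kernels. Under Gaussian design these minimizers are also minimax optimal for the features. Two limitations remain. The independent isotropic design, inherited from \cite{zyy}, is an idealization of wave data. We also do not prove that a particular optimizer stays in the bounded region, although this can be checked on its output.

\appendix

\section{Related Works}

\paragraph{Kernel Learning} Nonlocal wave surrogates were learnt in \cite{you} and transferred between materials in \cite{zyy}. Minimax rates for a single kernel under ill-posed designs are studied in \cite{zwl}.

\paragraph{Meta Learning} Global least squares is analyzed in \cite{du}, and spectrally initialized alternating methods in \cite{theku,nayer}. Niu, Su, Xu and Yang \cite{niu} attain the minimax subspace rate for bounded $\kappa$. Cai, Chakraborty and Kpotufe \cite{cai} remove the dependence on $\kappa$ when $N\gtrsim Hd$, and up to logarithms for Gaussian designs with fewer samples. Ding, Du and Fang \cite{ding} analyze factorized gradient descent when each task's design is nearly isometric on $\real^d$. The minimax rate itself is therefore known. What is new here is that all bounded second-order critical points of \eqref{eq:f} attain it, with a sample size linear in $M$.

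\paragraph{Nonconvex Low-Rank Recovery} Testing the Hessian in one well-chosen direction is the method of \cite{ge,tjj}; see \cite{mcrae} for recent work without restricted isometry. Our direction is built from the direct rotation of Davis and Kahan \cite{dk}. Lemma \ref{lem:crit} is standard in substance; compare \cite{ge,ha}. The seminorm $m$ below is a variant of the mixed norm that Lee, Srinivasa, Junge and Romberg \cite{lee} use in convex recovery. Omitting a task is a leave-one-out argument, as in \cite{ma}. Omitting a Gaussian direction adapts the virtual sequences of St\"oger and Zhu \cite{sz}, developed for gradient descent in matrix sensing.

\section{Detailed Proof for the Error Bounds}\label{app:proof}

Besides textbook concentration and net bounds \cite{versh}, we use two results.

\begin{lem}[{\cite[Theorem 1.3]{lmpv}}]\label{lem:inc}
Let $A$ have $k$ independent isotropic rows of sub-Gaussian norm at most $K$. Then $Y_x=\nm{Ax}-\sqrt k\nm x$ satisfies $\nm{Y_x-Y_{x'}}_{\psi_2}\le CK^2\nm{x-x'}$ for all $x,x'$.
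\end{lem}

\begin{lem}[{Talagrand; see \cite[Theorem 4.1]{lmpv}}]\label{lem:mm}
Suppose $\nm{Y_x-Y_{x'}}_{\psi_2}\le K\nm{x-x'}$ on a bounded set $\mathcal T$, and let $g$ be a standard Gaussian vector. For $a\ge0$, with probability at least $1-e^{-a^2}$,
\[
\sup_{x,x'\in\mathcal T}|Y_x-Y_{x'}|\le CK\Big(\Ex\sup_{x\in\mathcal T}\ip gx+a\operatorname{diam}\mathcal T\Big).
\]
\end{lem}

Let $\mcB$ be the range of $B$, and put
\[
P_+=BB^T,\qquad n=N/H,\qquad S=\sigma_M(W^+)=\sqrt{H\nu},\qquad \mu=\sqrt{(d+H)/n}.
\]
Since $M\nu\le R^2$, the definition of $\eta$ gives
\begin{equation}\label{eq:scale}
R\mu\le\eta S,\qquad \eta^2n\ge M+\log(d+H).
\end{equation}
Task $t$ has $n_t$ samples. Let $A_t$ have rows $s_j^T/\sqrt n$, and let $\xi_t$ have entries $\epsilon_j/\sqrt n$, over those samples. Write
\[
\mcA Z=(A_tz_t)_{t\le H},\qquad \mcA^*\rho=[A_t^T\rho_t]_{t\le H},\qquad \nm\rho_{\max}=\max_t\nm{\rho_t}.
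\]
The first term of \eqref{eq:f} is $F(W)=\nm{\mcA(W^+-W)+\xi}^2$. Let $\mcK$ be the compact set of $d\times H$ matrices of rank at most $M$ whose columns have norm at most $R$.

\subsection{A Substitute for Restricted Isometry}

Define the seminorm $m(Z)=\sup_{\nm\omega\le1}\nm{P_+^\perp Z\diag(\omega)}_*$. From $\nm{JY}_*\le\nF J\nF Y$ we obtain
\begin{equation}\label{eq:m}
P_+^\perp Z=P_+^\perp JY\quad\Longrightarrow\quad m(Z)\le\nF J\max_t\nm{y_t}.
\end{equation}

\begin{lem}\label{lem:dev}
With probability at least $1-C(d+H)^{-10}$, we have $\max_tn_t\le2n$, $\nm\xi_{\max}\le2\sigma$, $\nm{\mcA^*\xi}\le C\sigma\mu$, and
\begin{equation}\label{eq:dev}
\big|\nm{\mcA Z}-\nF Z\big|\le C_1\big(\eta\nF Z+\mu\,m(Z)\big)\qquad\text{for all }Z\in\real^{d\times H},
\end{equation}
where $C_1$ is universal.
\end{lem}

\begin{proof}
By Chernoff's bound and \eqref{eq:scale}, $|n_t-n|\le C\eta n$ for all $t$ with the required probability. Condition on such labels. Bernstein's inequality gives $\nm\xi_{\max}\le2\sigma$. Given such $\xi$ and unit vectors $a,q$, the variable $a^T(\mcA^*\xi)q$ is sub-Gaussian with variance parameter at most $4\sigma^2/n$. A net bound gives the estimate on $\nm{\mcA^*\xi}$.

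Let $\Psi(Z)=\sum_t(\nm{A_tz_t}-\Ex\nm{A_tz_t})$. The summands are independent and centered, so Lemma \ref{lem:inc} gives $\nm{\Psi(Z)-\Psi(Z')}_{\psi_2}\le C\nF{Z-Z'}/\sqrt n$. Consider
\[
\mathcal T=\Big\{Z:\ \eta\sum_t\nm{P_+z_t}+\mu\nm{P_+^\perp Z}_*\le1\Big\}.
\]
For a standard Gaussian matrix $g$, duality and \eqref{eq:scale} give
\[
\Ex\sup_{Z\in\mathcal T}\ip gZ\le\frac{\Ex\max_t\nm{P_+g_t}}{\eta}+\frac{\Ex\nm g}{\mu}
\le\frac{C\sqrt{M+\log H}}{\eta}+\frac{\sqrt d+\sqrt H}{\mu}\le C\sqrt n.
\]
Also $\operatorname{diam}\mathcal T\le2\max\{\eta^{-1},\mu^{-1}\}\le2\sqrt{n/\log(d+H)}$. Lemma \ref{lem:mm} with $a^2=10\log(d+H)$ yields $\sup_{\mathcal T}|\Psi|\le C$.

Lemma \ref{lem:inc} with $x'=0$, together with the bound on $n_t$, gives $|\Ex\nm{A_tz}-\nm z|\le C\eta\nm z$. Put $\phi_t=\nm{A_tz_t}-\nm{z_t}$. By homogeneity, for every $Z$,
\[
\Big|\sum_t\phi_t\Big|\le C\Big(\eta\sum_t\nm{z_t}+\mu\nm{P_+^\perp Z}_*\Big).
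\]
Apply this to $Z\diag(\omega)$ with $\omega\ge0$ and $\nm\omega\le1$. It gives $|\sum_t\omega_t\phi_t|\le C(\eta\nF Z+\mu\,m(Z))$. Taking $\omega$ proportional to the positive part of $\phi$, and then to its negative part, bounds $\nm\phi$. Finally, $|\nm{\mcA Z}-\nF Z|\le\nm\phi$.
\end{proof}

We work on this event from now on. It implies
\begin{equation}\label{eq:cons}
\nm{A_t}\le C(1+\mu),\qquad \big|\nm{A_tb}-\nm b\big|\le C\eta\nm b\ \ (b\in\mcB),\qquad
\nm{\mcA^*\rho}\le C(\nm\rho+\mu\nm\rho_{\max}).
\end{equation}
The first two bounds are \eqref{eq:dev} for a matrix with one nonzero column. For the third, let $a$ be a unit vector and $q_t=\nm{\rho_t}$. Then $\nm{a^T\mcA^*\rho}\le\nm{\mcA(aq^T)}$, and we apply \eqref{eq:m} and \eqref{eq:dev}.

To keep track of distortion, define the seminorm
\[
[Z]=\inf_{Z=Z_0+Z_1}\Big\{C_1\big(\eta\nF{Z_0}+\mu\,m(Z_0)\big)+\nF{Z_1}+\nm{\mcA Z_1}\Big\}.
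\]
Then $|\nm{\mcA Z}-\nF Z|\le[Z]$. Suppose that $\nF Z\le\alpha$, $\nF{Z'}\le\alpha'$, $[Z]\le r\alpha$ and $[Z']\le r\alpha'$, with $r\le1$. Polarization, applied to $Z/\alpha\pm Z'/\alpha'$, gives
\begin{equation}\label{eq:pol}
|\ip{\mcA Z}{\mcA Z'}-\ip Z{Z'}|\le6r\alpha\alpha'.
\end{equation}

\subsection{Second-Order Critical Points}

\begin{lem}\label{lem:crit}
Let $(U,V)$ be admissible, $P=B^\circ B^{\circ T}$ and $G=\mcA^*(\mcA(W^+-W)+\xi)$. Then $PG=0$. Moreover, for all $K\in\real^{d\times d}$ and all $Y\in\real^{d\times H}$ with $PY=Y$,
\[
\nm{\mcA(KW+Y)}^2\ge2\ip G{KY}.
\]
\end{lem}

\begin{proof}
Let $\Lambda=U^TU-V^TV$. Stationarity reads $2GU=-V\Lambda$ and $2G^TV=U\Lambda$. Hence $\Lambda U^TU+V^TV\Lambda=0$. Multiplying by $\Lambda$ and taking the trace gives $U\Lambda=0$ and $V\Lambda=0$. So $\Lambda=0$, $GU=0$ and $V^TG=0$. The Hessian condition becomes
\begin{equation}\label{eq:hess}
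\nm{\mcA(\dot VU^T+V\dot U^T)}^2-2\ip G{\dot V\dot U^T}+\tfrac14\nF{\dot\Lambda}^2\ge0,
\end{equation}
where $\dot\Lambda=\dot U^TU+U^T\dot U-\dot V^TV-V^T\dot V$.

Suppose $Vz=0$ for a unit vector $z$, so that also $Uz=0$. If $G\ne0$, its top singular vectors $a,q$ satisfy $V^Ta=0$ and $U^Tq=0$. With $\dot V=az^T$ and $\dot U=qz^T$, the left side of \eqref{eq:hess} is $-2\nm G$, a contradiction. Thus $G=0$ and the lemma holds.

Otherwise $\Sigma=V^TV$ is positive definite, and $V^TG=0$ gives $PG=0$. For symmetric $J$, replacing $(\dot U,\dot V)$ by $(\dot U+UJ,\dot V-VJ)$ leaves the first two terms of \eqref{eq:hess} unchanged. It adds $2(J\Sigma+\Sigma J)$ to $\dot\Lambda$, so a suitable $J$ cancels the third term. Now choose $\dot V=KV$ and $V\dot U^T=Y$.
\end{proof}

For a rank-$M$ matrix $\hat W$, let $\hat P$ project onto its column space, and set
\[
\vartheta=\vartheta(\hat W)=\max\Big\{\nm{\hat P-P_+},\ \max_t\nm{A_t(\hat P-P_+)}\Big\}.
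\]
Let $W\in\mcK$, and let $P$ be a rank-$M$ projector with $PW=W$. Choose principal vectors, that is, orthonormal bases $(b_i)$ and $(v_i)$ of the ranges of $\hat P$ and $P$ with $b_i^Tv_j=\delta_{ij}\cos\theta_i$. For $I\subset\{1,\dots,M\}$ put
\[
p_i=\hat W^Tb_i,\qquad q_i=W^Tv_i,\qquad X_I=\sum_{i\in I}(b_ip_i^T-v_iq_i^T).
\]
The summands are mutually orthogonal, and the full sum is $\hat W-W$.

\begin{lem}\label{lem:rot}
Suppose $\hat W\in\mcK$, $\sigma_M(\hat W)\ge S/2$ and $\vartheta\le1$. Then
\begin{equation}\label{eq:reg}
\Big(\sum_{i\in I}\sin^2\theta_i\Big)^{1/2}\le\frac{2\nF{X_I}}{S},\qquad [X_I]\le C(\eta+\vartheta)\nF{X_I}.
\end{equation}
If $W$, $P$ and $G$ come from an admissible point, then also
\begin{equation}\label{eq:key}
2\ip G{X_I}\le\big(1+C(\eta+\vartheta)\big)\nF{X_I}^2.
\end{equation}
\end{lem}

\begin{proof}
We have $\nF{P^\perp X_I}^2=\sum_{i\in I}\sin^2\theta_i\nm{p_i}^2$ and $\nm{p_i}\ge S/2$. This gives the first bound. Define
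\[
\Gamma_I=\sum_{i\in I}\big(v_ip_i^T+(b_i-2\cos\theta_i\,v_i)q_i^T\big).
\]
The vector $b_i-2\cos\theta_i\,v_i$ has norm one, and its inner product with $v_i$ is $-\cos\theta_i$. Hence
\[
\nF{\Gamma_I}^2=\sum_{i\in I}\big(\nm{p_i}^2+\nm{q_i}^2-2\cos\theta_i\,p_i^Tq_i\big)=\nF{X_I}^2.
\]
Furthermore,
\[
\hat P^\perp X_I=-\sum_{i\in I}\hat P^\perp v_i\,q_i^T,\qquad
\hat P^\perp\Gamma_I=\sum_{i\in I}\hat P^\perp v_i\,(p_i-2\cos\theta_i\,q_i)^T.
\]
So for $Z\in\{X_I,\Gamma_I\}$ we can write $\hat P^\perp Z=JY$, where $J=[\hat P^\perp v_i]_{i\in I}$ and the columns of $Y$ have norm at most $3R$. The first bound gives $\nF J\le2\nF Z/S$.

Split $Z$ into $Z_0=P_+Z+\hat P^\perp Z$ and $Z_1=(\hat P-P_+)Z$. Both $\nF{Z_1}$ and $\nm{\mcA Z_1}$ are at most $\vartheta\nF Z$. By \eqref{eq:m} and \eqref{eq:scale}, $\mu\,m(Z_0)\le6\eta\nF Z$. Thus $[Z]\le C(\eta+\vartheta)\nF Z$ for both choices of $Z$.

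Finally, apply Lemma \ref{lem:crit} with $K=\sum_{i\in I}(b_i-2\cos\theta_i\,v_i)v_i^T$ and $Y=\sum_{i\in I}v_ip_i^T$. Then $KW+Y=\Gamma_I$. Since $v_i^TG=0$, we have $\ip G{KY}=\sum_{i\in I}b_i^TGp_i=\ip G{X_I}$. Hence $2\ip G{X_I}\le\nm{\mcA\Gamma_I}^2$, which proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:train}(i)]
Take $\hat W=W^+$, so that $\vartheta=0$, and put $X=W^+-W$. The matrix $X_I$ has rank at most $2|I|$. By \eqref{eq:pol}, \eqref{eq:reg} and Lemma \ref{lem:dev},
\[
\ip G{X_I}=\ip{\mcA X}{\mcA X_I}+\ip{\mcA^*\xi}{X_I}\ge\nF{X_I}^2-C\big(\eta\nF X+\sqrt{|I|}\,\sigma\mu\big)\nF{X_I}.
\]
Comparing with \eqref{eq:key} gives $\nF{X_I}\le C(\eta\nF X+\sqrt{|I|}\,\sigma\mu)$. The full index set yields $\nF X\le C\sqrt M\sigma\mu$. Now let $I$ contain only the index of the largest angle. By \eqref{eq:reg}, $S\sin\theta(B^\circ,B)\le C\sigma\mu(1+\eta\sqrt M)$. Squaring these two estimates proves (i).
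\end{proof}

\subsection{Existence, Uniqueness and the Gaussian Rate}

\begin{proof}[Proof of Theorem \ref{thm:train}(ii) and (iii)]
Let $\tau$ be a small universal constant, on which the constants $C$ below do not depend. Take $c\le\tau^4$. For $\lambda$ in the grid of spacing $\Delta\lambda=(d+H)^{-2}$ on $[0,1]$, let
\[
F_\lambda(W)=\nm{\mcA(W^+-W)+\lambda\xi}^2.
\]
For a minimizer $\hat W$ of $F_\lambda$ on $\mcK$, write $\hat\rho=\mcA(W^+-\hat W)+\lambda\xi$ and $\hat G=\mcA^*\hat\rho$. Call this minimizer \emph{$\tau$-good} if
\[
\nm{\hat W-W^+}\le\tau S,\qquad \nm{\hat G}\le\tau S,\qquad \vartheta(\hat W)\le\tau.
\]
The first condition ensures $\sigma_M(\hat W)\ge S/2$. At $\lambda=0$, the minimizer $W^+$ is $0$-good. Steps 1--4 carry goodness to $\lambda=1$. All auxiliary minimizers are chosen as measurable functions of the data that define them.

\medskip\noindent\textbf{Step 1: Properties of a $\tau$-good minimizer.}
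For $w$ in the range of $\hat P$, write $w=P_+w+(\hat P-P_+)w$. Then \eqref{eq:cons} gives $\nm{A_tw}\ge\nm w/2$. Shrinking a column of $\hat W$ cannot lower the loss, so
\[
\nm{A_t\hat w_t}\le\nm{A_tw_t^++\lambda\xi_t}\le2R/5.
\]
Hence $\nm{\hat w_t}\le4R/5$, and the column constraints are inactive. Perturbing $\hat W$ by left multiplication, or within its column space, gives
\begin{equation}\label{eq:foc}
\hat G\hat W^T=0,\qquad \hat P\hat G=0,\qquad \nm{\hat\rho}_{\max}\le R\vartheta+2\sigma.
\end{equation}
The last bound compares the least-squares solution $\hat w_t$ with $\hat Pw_t^+$.

Let $W\in\mcK$ have projector $P$, and put $D=W-\hat W$. By \eqref{eq:foc}, $\ip{\hat G}D=\ip{\hat G}{\hat P^\perp PD}$, which is at most $\nm{\hat G}\nF{\hat P^\perp P}\nF D$ in absolute value. Thus \eqref{eq:reg} gives
\begin{equation}\label{eq:D}
\nm{P-\hat P}\le2\nF D/S,\qquad [D]\le C\tau\nF D,\qquad |\ip{\hat G}D|\le2\tau\nF D^2.
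\end{equation}
Consequently, for all $W\in\mcK$,
\begin{equation}\label{eq:growth}
F_\lambda(W)-F_\lambda(\hat W)=\nm{\mcA D}^2-2\ip{\hat G}D\ge\tfrac12\nF D^2.
\end{equation}

\medskip\noindent\textbf{Step 2: Raising the noise level.}
Let $\hat W$ be $\tau/2$-good at $\lambda$, and let $W$ minimize $F_{\lambda+\Delta\lambda}$ on $\mcK$. By \eqref{eq:growth}, $\frac12\nF D^2\le2\Delta\lambda\ip{\mcA^*\xi}D$. Therefore $\nF D\le C\Delta\lambda\sqrt M\eta S$. Since $\nm{A_t}^2\le C(d+H)$, the matrices $\hat W$ and $\hat G$ move by at most $C\eta S$. By \eqref{eq:D}, $\vartheta$ moves by at most $C\eta$. So $W$ is $\tau$-good at $\lambda+\Delta\lambda$.

It remains to show that a $\tau$-good minimizer $\hat W$ is $\tau/2$-good. Put $\Theta=\nm{\hat P-P_+}$, and note that $\Theta\le\nm{\hat W-W^+}/S$.

\medskip\noindent\textbf{Step 3: Omitting one task.}
We claim that
\begin{equation}\label{eq:loo}
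\vartheta\le C(\Theta+\eta^2\sigma/R).
\end{equation}
For $\mu\le1$ this follows from $\nm{A_t}\le C$, so assume $\mu>1$. Let $W'$ minimize over $\mcK$ the loss $F_\lambda$ with task $t$ omitted. Let $P'$ be a rank-$M$ projector with $P'W'=W'$. Given the labels, $P'$ is independent of $A_t$, and $P'-P_+$ has rank at most $2M\le n$. Hence $\nm{A_t(P'-P_+)}\le C\nm{P'-P_+}$, except with probability $2e^{-n}$. By \eqref{eq:scale}, we may assume this for all $t$ and $\lambda$.

Replace column $t$ of $W'$ by $P'\hat w_t$. The matrix stays in $\mcK$; let $D=W'-\hat W$. Its $t$-th column is $D_t=(P'-\hat P)\hat w_t$, so \eqref{eq:D} gives $\nm{A_tD_t}\le C\mu R\nF D/S\le C\eta\nF D$. By \eqref{eq:growth} and the optimality of $W'$ on the other tasks,
\[
\tfrac12\nF D^2\le2\nm{\hat\rho_t}\nm{A_tD_t}+\nm{A_tD_t}^2.
\]
Thus $\nF D\le C\eta(R\vartheta+\sigma)$. It follows that
\[
\nm{A_t(\hat P-P_+)}\le C\Theta+C\mu\nm{P'-\hat P}\le C\Theta+C\eta^2(\vartheta+\sigma/R).
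\]
Maximizing over $t$ proves \eqref{eq:loo}.

\medskip\noindent\textbf{Step 4: Spectral norm bounds.}
By \eqref{eq:loo}, it suffices to prove
\begin{equation}\label{eq:goal}
\nm{\hat W-W^+}+\nm{\hat G}\le C\tau^2S.
\end{equation}

First suppose that $\sigma^2M(d+H)\le cN\nu$, so that $\sqrt M\sigma\mu\le\tau^2S$. Let $X=W^+-\hat W$. From $F_\lambda(\hat W)\le F_\lambda(W^+)$ we get $\nm{\mcA X}^2\le2|\ip{\mcA^*\xi}X|$. With \eqref{eq:D}, this gives $\nF X+\nm{\mcA X}\le C\sqrt M\sigma\mu$. Also $\nm{\mcA X}_{\max}\le CR$ by \eqref{eq:foc}. Applying \eqref{eq:cons} to $\hat G=\mcA^*\mcA X+\lambda\mcA^*\xi$ proves \eqref{eq:goal}.

Now suppose instead that the design is Gaussian. Fix $1/2$-nets $\mathcal N_0$ and $\mathcal N_1$ of the unit spheres of $\mcB$ and $\mcB^\perp$, each with at most $5^d$ points. For $a$ in either net, put $\Pi=I-aa^T$. Let $W'$ minimize over $\mcK$ the function
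\[
F^a(W)=\nm{\mcA(\Pi(W^+-W))+\lambda\xi}^2+\nm{a^T(W^+-W)}^2.
\]
Set $\rho'=\mcA(\Pi(W^+-W'))+\lambda\xi$ and $h_t=(A_ta)^T\rho'_t$. Setting a column of $W'$ to zero cannot lower $F^a$, and $\Pi w_t^+\in\mcB$. Hence $\nm{\rho'}_{\max}\le CR$.

Given the labels, the vectors $A_ta$ are independent of $\xi$ and of all the matrices $A_t\Pi$, and so of $(W',\rho')$. Conditionally on $(W',\rho')$, the $h_t$ are therefore independent $N(0,\nm{\rho_t'}^2/n)$ variables. Let $Q'$ project onto the row space of $W'$, which has dimension at most $M$. Gaussian concentration and a union bound give, with probability at least $1-Ce^{-d}$,
\begin{align}
\nm h&\le C\mu\nm{\rho'}_{\max}&&\text{for all $a$ and $\lambda$},\label{eq:h}\\
\nm{Q'h}&\le C\sqrt{d/n}\sup_{q=Q'q,\ \nm q\le1}\Big(\sum_tq_t^2\nm{\rho_t'}^2\Big)^{1/2}&&\text{for all $a$, at $\lambda=1$}.\label{eq:Qh}
\end{align}
This probability is computed without conditioning on the earlier events, and we then intersect with them. In particular, $\nm h\le C\eta S$.

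Put $D=W'-\hat W$ and $Z=aa^T(W^+-\hat W)$, so that
\begin{equation}\label{eq:res}
\hat\rho=\rho'+\mcA Z+\mcA(\Pi D).
\end{equation}
There are two cases.
\begin{itemize}
\item If $a\in\mathcal N_0$, then $m(Z)=m(aa^TD)=0$. Also $\nm{a^T\hat G}=\nm{a^T(P_+-\hat P)\hat G}\le\tau^2S$. Set $\beta=\tau^2S$.
\item If $a\in\mathcal N_1$, then $a^TW'=0$, since otherwise $\Pi W'$ would have a smaller value of $F^a$. So $aa^TD=Z=-(aa^T\hat P)\hat W$, and \eqref{eq:m} gives $m(Z)\le R\nm{\hat Pa}\le2R\nF Z/S$. Also $\ip{\hat G}Z=0$ by \eqref{eq:foc}. Set $\beta=0$.
\end{itemize}
In both cases,
\[
[Z]\le C\eta\nF Z,\quad [\Pi D]\le C\tau\nF D,\quad |\ip{\hat G}Z|\le\beta\nF Z,\quad |\ip{\hat G}{aa^TD}|\le\beta\nF D.
\]
Expanding $F^a(W')\le F^a(\hat W)$ gives
\[
\nm{\mcA(\Pi D)}^2+\nm{a^TD}^2\le2\ip{\hat G}{D-aa^TD}-2\ip{\mcA Z}{\mcA(\Pi D)}+2\ip ZD.
\]
The left side is at least $(1-C\tau)\nF D^2$. Using \eqref{eq:D} on the right, we obtain
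\begin{equation}\label{eq:close}
\nF D\le C(\beta+\nF Z).
\end{equation}
Next take the inner product of \eqref{eq:res} with $\mcA Z$. Since $\ip{\Pi D}Z=0$, \eqref{eq:pol} bounds the cross term by $C\tau\nF D\nF Z$. Also $\ip{\rho'}{\mcA Z}=a^T(W^+-\hat W)h$. With \eqref{eq:close}, this gives
\begin{equation}\label{eq:Z}
\nF Z^2\le C\beta\nF Z+2|a^T(W^+-\hat W)h|.
\end{equation}
Hence $\nm{a^T(W^+-\hat W)}=\nF Z\le C(\beta+\eta S)\le C\tau^2S$. By \eqref{eq:cons}, \eqref{eq:res} and \eqref{eq:close},
\[
\nm{a^T\hat G}\le\nm h+\nm{\mcA^*(\hat\rho-\rho')}\le C\eta S+C(\nF Z+\nF D+\mu R)\le C\tau^2S.
\]
Every matrix $Y$ with $d$ rows satisfies $\nm Y\le2\max_{\mathcal N_0}\nm{a^TY}+2\max_{\mathcal N_1}\nm{a^TY}$. This proves \eqref{eq:goal}.

For small $\tau$, the induction is now complete, and there is a $\tau$-good minimizer $\hat W$ at $\lambda=1$.

\medskip\noindent\textbf{Step 5: Existence and uniqueness.}
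The column constraints are inactive at $\hat W$. So a factorization $\hat W=VU^T$ with $U^TU=V^TV$ is an admissible local minimizer of $f$. Given any admissible point, put $X=\hat W-W$, so that $G=\hat G+\mcA^*\mcA X$. By \eqref{eq:key} and \eqref{eq:D},
\[
(1+C\tau)\nF X^2\ge2\nm{\mcA X}^2+2\ip{\hat G}X\ge(2-C\tau)\nF X^2.
\]
Thus $W=\hat W$, which proves (ii).

\medskip\noindent\textbf{Step 6: The Gaussian rate.}
Take $\lambda=1$ and $a\in\mathcal N_1$, and put $x_a=\nm{a^T\hat W}$. Step 4 gives
\[
\nF D\le Cx_a\le C\eta S,\qquad \nm{\hat Pa}\le2x_a/S,\qquad x_a^2\le2|a^T\hat Wh|.
\]
Write $a^T\hat W=a^T\hat PW'-a^T\hat PD$. The second term has norm at most $Cx_a^2/S$. The first lies in the row space of $W'$ and has norm at most $2x_a$. Hence $x_a^2\le4x_a\nm{Q'h}+C\eta x_a^2$, and so $x_a\le C\nm{Q'h}$.

We have $\sigma_M(W')\ge S/2$. A vector $q$ as in \eqref{eq:Qh} is therefore $W'^Tz$ with $\nm z\le2/S$, so $|q_t|\le2R/S$. Since $\hat\rho-\rho'=\mcA D$, \eqref{eq:foc} and \eqref{eq:loo} give
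\[
\Big(\sum_tq_t^2\nm{\rho'_t}^2\Big)^{1/2}\le\nm{\hat\rho}_{\max}+\frac{2R}S\nm{\mcA D}\le C\Big(\sigma+R\Theta+\frac{Rx_a}S\Big).
\]
Let $x=\max_{a\in\mathcal N_1}x_a$. Then $\Theta\le2\nm{P_+^\perp\hat W}/S\le4x/S$. By \eqref{eq:Qh} and \eqref{eq:scale}, $x\le C\sigma\sqrt{d/n}+C\eta x$. Hence $\Theta\le C\sigma\sqrt{d/n}/S=C\sigma\sqrt{d/(N\nu)}$, which proves (iii).
\end{proof}

\subsection{Kernel and Prediction Errors}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $H\log(d+H)\le H\log H+d$, the sample size condition gives $\eta\le c$. By Theorem \ref{thm:train}, $\Theta^2:=\sin^2\theta(B^\circ,B)\lesssim\varepsilon$.

\emph{Kernel error.} Condition on the training data and put $P=B^\circ B^{\circ T}$. With sums over the test data, the normal equations read
\[
\Big(\frac1{N_{test}}\sum_jB^{\circ T}s_js_j^TB^\circ\Big)B^{\circ T}(w^\circ-Pw^+)=\frac1{N_{test}}\sum_jB^{\circ T}s_j\,(s_j^TP^\perp w^++\epsilon_j).
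\]
The summands on the right are centered, and their one-dimensional marginals have sub-exponential norm at most $CR$. Apply Bernstein's inequality on a net of the unit sphere of $\real^M$. With probability at least $1-Ce^{-\ell}$, the matrix on the left is at least $I/2$, and
\begin{equation}\label{eq:test}
\nm{w^\circ-Pw^+}^2\lesssim\varepsilon_{test}:=(M+\ell)/N_{test}.
\end{equation}
Let $x=w^+-w^\circ$. Since $\nm{P^\perp w^+}\le R\Theta$, we get $\nm x^2\lesssim\varepsilon+\varepsilon_{test}$. This is \eqref{eq:ker}.

\emph{Propagation.} Let $s_i^k$ be the vector \eqref{eq:s} formed from $\hat u$ at node $i$ and step $k$. Then $\nm{s_i^k}^2\le16\delta\sup|\hat u|^2\Delta x$. The error satisfies $e^0=e^1=0$ and
\[
e^{k+1}-2e^k+e^{k-1}=\Delta t^2(-K^\circ e^k+\phi^k),\qquad |\phi_i^k|\le E_h+|x^Ts_i^k|.
\]
Consider the component along an eigenvector of $K^\circ$ with eigenvalue $\lambda\ge0$. Define $\psi\in[0,\pi/2]$ by $2\sin(\psi/2)=\sqrt\lambda\,\Delta t$. Then $e^k=\Delta t^2\sum_{j=1}^{k-1}Y_{k-j}\phi^j$, where $Y_l=\sin(l\psi)/\sin\psi$, or $Y_l=l$ if $\lambda=0$. The two quantities
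\[
Y_l-Y_{l-1}=\frac{\cos((l-\frac12)\psi)}{\cos(\psi/2)},\qquad \sqrt\lambda\,\Delta t\,Y_l=\frac{\sin(l\psi)}{\cos(\psi/2)}
\]
are at most $\sqrt2$ in absolute value. For $\lambda<0$ the same formulas hold with $|\lambda|$ and hyperbolic functions, and $\psi\le\sqrt\zeta\,\Delta t$. Both quantities are then at most $e^{\sqrt\zeta T}$.

Let $\Sigma$ be the average of $s_i^k(s_i^k)^T$ over all nodes and steps. It is deterministic, and $\tr\Sigma\lesssim\Delta x$. The triangle and Cauchy--Schwarz inequalities give
\[
\mathcal E^k\le6e^{2\sqrt\zeta T}\Delta x\Big(\Delta t\sum_{j=1}^{k-1}\nm{\phi^j}\Big)^2\le12|\Omega|\,T^2e^{2\sqrt\zeta T}\big(E_h^2+x^T\Sigma x\big).
\]
The bound $x^T\Sigma x\le\nm x^2\tr\Sigma$ proves \eqref{eq:pred} with $\varepsilon'=\varepsilon$.

\emph{Gaussian design with $d\ge2M$.} Set $w^\circ=0$ whenever the admissible points fail to determine exactly one product $W$, of rank $M$. By Theorem \ref{thm:train}(ii), this changes $w^\circ$ with probability at most $Cd^{-10}$.

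Let $O$ be an orthogonal matrix that fixes $\mcB$ pointwise. Replacing every $s_j$ by $Os_j$ preserves the responses and the law of the data. It maps admissible points $(U,V)$ to $(U,OV)$, and hence $w^\circ$ to $Ow^\circ$. So $P_+^\perp x=\nm{P_+^\perp x}\,a$, with $a$ uniform on the unit sphere of $\mcB^\perp$.

For each fixed $z$, we have $\nm{(z^Ta)^2}_{\psi_1}\le C\nm z^2/d$. The triangle inequality gives $\nm{a^T\Sigma a}_{\psi_1}\le C\tr\Sigma/d$. Thus $a^T\Sigma a\le C\min\{1,\ell/d\}\tr\Sigma$ with probability at least $1-2e^{-\ell}$. The component of $x$ in $\mcB$ satisfies
\[
\nm{P_+x}\le\nm{P_+P^\perp P_+w^+}+\nm{Pw^+-w^\circ}\le R\Theta^2+\nm{Pw^+-w^\circ}.
\]
With \eqref{eq:test} and $\Theta^2\lesssim Md/N$, we conclude that
\[
x^T\Sigma x\le2\nm{P_+x}^2\tr\Sigma+2\nm x^2a^T\Sigma a\lesssim\Delta x\Big[\Big(\frac{Md}N\Big)^2+\frac{\ell M}N+\varepsilon_{test}\Big].\qedhere
\]
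\end{proof}

\section{Construction of a Spurious Minimizer}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $s=r\omega$, with $\omega$ uniform on the unit sphere and $r$ independent of $\omega$. With probability $1/d$, the sample is \emph{short} and $r=r_0\in(0,1)$. Otherwise it is \emph{long} and $r=r_1$, where $r_1$ is determined by $\Ex r^2=d$. Then $r^2\le d^2/(d-1)\le d+2$, so $\Ex r^{2k}\le d(d+2)\cdots(d+2k-2)$. The even moments of $v^Ts$ are therefore at most those for a standard Gaussian vector, and the odd moments vanish. So Assumption \ref{a:design} holds for every $r_0$.

Reveal the tasks one at a time. By Hoeffding's inequality, all partial sums of the $n_t$ lie within $d^{3/2}$ of their means with probability $1-o(1)$. As long as they do, each $n_t$ with $t\le d/2$ is conditionally binomial with mean $d+O(\sqrt d)$. It then equals $d$ with probability at least a constant times $d^{-1/2}$. Given $n_t=d$, exactly one sample is short with probability at least $1/e$. Hence, with probability $1-o(1)$, some task has exactly $d-1$ long samples and one short sample, and every task has a long sample.

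Call the first such task $t_0$, and let $v_0$ be a unit normal to its long samples. The line through $v_0$ is uniformly distributed, so $|B^Tv_0|\le1/2$ with probability $1-o(1)$.

Fix the labels, types, directions and noises, and let $r_0\to0$. For unit $v$, put
\[
\Phi_t(v)=\min_{\alpha\in\real}\sum_{j:\,t(j)=t}(y_j-\alpha s_j^Tv)^2.
\]
Almost surely, no long sample of another task is orthogonal to $v_0$. So $\sum_{t\ne t_0}\Phi_t$ is jointly continuous in $(v,r_0)$ near $(v_0,0)$. Choose a closed spherical cap around $v_0$ on which $|B^Tv|^2\le1/2$, and on which this sum oscillates by less than $1/2$ for all small $r_0$.

On the boundary of the cap, the long samples of task $t_0$ keep the optimal $\alpha$ bounded. The short sample then has residual $\pm1+O(r_0)$, so $\Phi_{t_0}\ge1-O(r_0)$ there.

On the other hand, the $d\times d$ design of task $t_0$ is almost surely invertible. Its interpolating vector $w$ satisfies $r_0\omega^T(w-B)=\pm1$ for the short sample, while its inner products with the long samples stay bounded. Thus $\nm w\to\infty$ and $w/\nm w\to\pm v_0$. Hence $\Phi_{t_0}$ is continuous and vanishes at a point inside the cap.

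For small $r_0$, the minimum of $\sum_t\Phi_t$ over the cap is therefore attained at an interior point $v$, with $\Phi_{t_0}(v)<1/2$. In particular, the vector $\alpha\in\real^H$ of optimal coefficients at $v$ is nonzero. Set $V=\nm\alpha^{1/2}v$ and $U=\nm\alpha^{-1/2}\alpha$. For all $(U',V')$ with $V'\ne0$,
\[
f(U',V')\ge\frac HN\sum_t\Phi_t(V'/\nm{V'}),
\]
with equality at $(U,V)$. So $(U,V)$ is a local minimizer, and $\sin^2\theta(v,B)\ge1/2$.

The threshold on $r_0$ is random, but it is almost surely positive on the events above. A small deterministic $r_0=r_0(d)$ therefore works with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{you} You, H., Yu, Y., Silling, S., D'Elia, M.: Data-driven learning of nonlocal models: from high-fidelity simulations to constitutive laws. arXiv:2012.04157 (2020)
\bibitem{zyy} Zhang, L., You, H., Yu, Y.: MetaNOR: A meta-learnt nonlocal operator regression approach for metamaterial modeling. arXiv:2206.02040 (2022)
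\bibitem{tjj} Tripuraneni, N., Jin, C., Jordan, M.I.: Provable meta-learning of linear representations. In: ICML, pp. 10434--10443 (2021)
\bibitem{niu} Niu, X., Su, L., Xu, J., Yang, P.: Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919 (2024)
\bibitem{cai} Cai, T., Chakraborty, A., Kpotufe, S.: The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713 (2026)
\bibitem{ding} Ding, S., Du, F., Fang, C.: Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473 (2026)
\bibitem{zwl} Zhang, S., Wang, X., Lu, F.: Minimax rates for learning kernels in operators. arXiv:2502.20368 (2025)
\bibitem{du} Du, S.S., Hu, W., Kakade, S.M., Lee, J.D., Lei, Q.: Few-shot learning via learning the representation, provably. In: ICLR (2021)
\bibitem{theku} Thekumparampil, K.K., Jain, P., Netrapalli, P., Oh, S.: Statistically and computationally efficient linear meta-representation learning. In: NeurIPS (2021)
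\bibitem{nayer} Nayer, S., Vaswani, N.: Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. arXiv:2102.10217 (2021)
\bibitem{ge} Ge, R., Jin, C., Zheng, Y.: No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In: ICML, pp. 1233--1242 (2017)
\bibitem{mcrae} McRae, A.D.: Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146 (2026)
\bibitem{dk} Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. \textbf{7}, 1--46 (1970)
\bibitem{ha} Ha, W., Liu, H., Barber, R.F.: An equivalence between critical points for rank constraints versus low-rank factorizations. SIAM J. Optim. \textbf{30} (2020)
\bibitem{lee} Lee, K., Srinivasa, R.S., Junge, M., Romberg, J.: Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205 (2021)
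\bibitem{ma} Ma, C., Wang, K., Chi, Y., Chen, Y.: Implicit regularization in nonconvex statistical estimation. Found. Comput. Math. \textbf{20} (2020)
\bibitem{sz} St\"oger, D., Zhu, Y.: Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276 (2024)
\bibitem{versh} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\bibitem{lmpv} Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R.: A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis, Springer (2017). Numbering as in arXiv:1603.00897
\end{thebibliography}

\end{document}
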